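\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{thm}[prop]{Theorem}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{A sharp speed limit for sequential escapes\\ in networks of bistable oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusive coupling can shorten the time that noise needs to drive every node of a bistable network from rest to oscillation. We determine the largest possible reduction for the model studied by Creaser, Tsaneva-Atanasova and Ashwin, in the regime where the oscillatory attractor is the deeper one. The coupling strength is optimised, the noise tends to zero on a fixed network, and then the number of nodes $N$ grows. Over all directed networks with nonnegative weights, the least mean time to complete escape is asymptotic to $C_\theta N^{\theta-1}(\log N)^{3\theta/2}$ times the mean escape time of one node. Here $\theta$ is half the ratio of the radii of the unstable and stable cycles, and $C_\theta$ is explicit. Unweighted networks of bounded in-degree attain the same order. For bidirectional coupling with symmetric weights the optimum is $N^{\theta/(1-\theta)-1+o(1)}$, which is larger by a power of $N$, and for all-to-all coupling the ratio diverges. The proofs rest on a master equation with explicit rates that is exact in the low noise limit.
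\end{abstract}

\section{Introduction}

A bistable system driven by weak noise leaves a shallow attractor after a long random time, whose mean is described by Kramers' law~\cite{kramers}. When such systems are coupled, each escape changes the rates of those still to come. Networks of this kind, with nodes that can either rest or oscillate, are used as idealised models for the onset of epileptic seizures~\cite{benjamin}. It is natural to ask how much the network can hasten the recruitment of all its nodes.

Creaser, Tsaneva-Atanasova and Ashwin~\cite{cta} studied these \emph{sequential escapes}. For two bidirectionally coupled nodes they found that coupling delays the first escape and advances the second, so that the mean time to complete escape has a minimum at a positive coupling strength. For weak coupling they proposed a master equation, solved it for all-to-all networks, and fitted its two-node rates to simulations. A similar minimum for scalar nodes was seen by Frankowicz and Gudowska-Nowak~\cite{fg}. Ishii and Kori~\cite{ik1,ik2,ik3} found one for the node-averaged escape time in large populations, and explained it by mean-field approximations. Coupling regimes and their barriers are analysed in~\cite{domino,gate,bfg}. Bao~\cite{bao} has proved limits on acceleration by interaction in a different setting, that of the first arrival among many Brownian searchers. To our knowledge, the depth of the minimum for complete escape, optimised over networks, has not been determined.

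We determine it in the low noise limit. Let $T$ be the mean escape time of one node and $T_N^{N|0}$ the mean time until all $N$ nodes have escaped. For a network with matrix $A$, coupling strength $\beta$ and noise amplitude $\alpha$, put
\begin{equation}
\sigma(A)=\liminf_{\alpha\to0}\ \inf_{\beta\ge0}\ \frac{T_N^{N|0}}{T}.
\label{eq:sigma}
\end{equation}
Thus $A$ is fixed in the limit, while $\beta$ may depend on $\alpha$ in any way. We assume, as in~\cite{cta}, that the oscillatory attractor is deeper than the steady one. The answer depends only on $\theta=R_c/(2R_{\max})$, where $R_c$ and $R_{\max}$ are the radii of the unstable and stable cycles.

Section~\ref{sec:node} gives estimates for one weakly forced node. In Section~\ref{sec:master} we use them to derive the master equation on any directed network when $\beta$ is of order $\alpha^2$, and we show that larger couplings are never optimal. The principle that a weak force changes an escape rate exponentially through its work along the escape path is familiar in physics~\cite{sdrv}. We justify it here using F\"ollmer's drift~\cite{follmer,lehec}, which avoids any need for a potential for the network.

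Section~\ref{sec:directed} contains the main result. Over all networks of $N$ nodes with nonnegative weights, as $N\to\infty$,
\begin{equation}
\inf_A\sigma(A)\sim s_N:=\frac{(2\pi)^{\theta/2}}{\theta^\theta(1-\theta)^{1-\theta}}\,N^{\theta-1}(\log N)^{3\theta/2}.
\label{eq:sN}
\end{equation}
Adjacency matrices with entries in $\{0,1\}$, the class considered in~\cite{cta}, attain this up to a constant factor. For comparison, without coupling the ratio grows like $\log N$.

In Section~\ref{sec:bi} we show that directed links are needed for this speed. For symmetric weights the sharp exponent is $\theta/(1-\theta)-1$ in place of $\theta-1$, and for the all-to-all network $\sigma\to\infty$. Section~\ref{sec:discuss} discusses the scope of the results and some open problems.

\section{Escape of a weakly forced node}
\label{sec:node}

The node of~\cite{benjamin,cta} is
\[
\dd z=f(z)\,\dd t+\alpha\,\dd W,\qquad f(z)=(-\nu+\imath\omega)z+2z|z|^2-z|z|^4,
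\]
where $W$ is a standard planar Wiener process. The sign of $\nu$ is that of the radial equation in~\cite{cta}. A rotating frame removes $\omega$, both here and in the networks below, so we set $\omega=0$. Writing $R=|z|$, we then have $f=-\nabla U$ with
\[
U(R)=\frac{\nu R^2}{2}-\frac{R^4}{2}+\frac{R^6}{6},\qquad U'(R)=R\,k(R^2),\qquad k(q)=\nu-2q+q^2.
\]
The cycles have radii given by $R_c^2=1-\sqrt{1-\nu}$ and $R_{\max}^2=1+\sqrt{1-\nu}$, and the barrier is $H=U(R_c)$. A node \emph{escapes} when $R$ first reaches a fixed threshold $\xi$. Throughout the paper we assume
\[
0<\nu<3/4,\qquad R_c<\xi<R_{\max}.
\]
The first condition says that $U(R_{\max})<0$. We set
\begin{equation}
a=R_c^2,\qquad b=2R_cR_{\max},\qquad \theta=\frac ab<\frac1{2\sqrt3},\qquad \gamma=\frac{\theta}{1-\theta}=\frac a{b-a}.
\label{eq:ab}
\end{equation}
In this section and the next, limits are as $\alpha\to0$, and $c,C$ are positive constants independent of $\alpha$. We write $\cL F$ for the drift of a function $F$ of the process, as given by It\^o's formula.

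\subsection{Escape probabilities and occupation times}

Define
\[
m(R)=R\,\ee^{-2U(R)/\alpha^2},\qquad w(R)=\frac2{\alpha^2}\int_0^R\frac1{m(s)}\int_0^s m(y)\,\dd y\,\dd s.
\]
Then $\cL w=1$, so the mean escape time from the origin is $T=w(\xi)$, as in~\cite{cta}. Laplace's method gives $T\asymp\alpha\ee^{2H/\alpha^2}$.

A more explicit relative of $w$ will be useful. For $\lambda\in[1,2]$ and $0\le q<R_c^2$ let
\begin{equation}
x(q)=\frac{2\lambda U(\sqrt q)}{\alpha^2},\qquad \Psi(0)=0,\qquad \Psi'(q)=\frac{\ee^{x(q)}-1}{q}.
\label{eq:Psi}
\end{equation}
Since $x\asymp q/\alpha^2$, and both $x(q)$ and $(\ee^x-1)/x$ are increasing,
\begin{equation}
\Psi'(q')\le C\Psi'(q)\qquad(q'\le q).
\label{eq:mono}
\end{equation}
In particular $\Psi(q)\le Cq\Psi'(q)$ and $\Psi(q)\le C\int_{q/2}^q\Psi'$. Also $x'\ge k(q)/\alpha^2$ on $[0,q]$, and $1-\ee^{-x}\le\sqrt x$. Hence
\begin{equation}
\Psi\le C\ee^x,\qquad \Psi\le\frac{C\alpha^2\ee^x}{qk},\qquad \sqrt q\,\Psi'\le\frac{C\ee^x}{\alpha}.
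\label{eq:Psibounds}
\end{equation}
For $\lambda=1$ and $R<R_c$ we have $\int_0^Rm\le C\min(R^2,\alpha^2)\le C\alpha^2(1-\ee^{-x(R^2)})$. This gives $w(R)\le C\Psi(R^2)$, and so
\begin{equation}
w\le C\ee^{2U/\alpha^2},\qquad mw\le C\alpha^2/U'\qquad\text{on }(0,R_c).
\label{eq:wbounds}
\end{equation}

\begin{prop}
\label{prop:node}
Let $\dd z=[f(z)+\alpha^2g(t)]\dd t+\alpha\,\dd W$, where $g$ is progressively measurable and bounded uniformly in $\alpha$. Let $R(0)=R_0\le\xi$, and let $\tau$ be the escape time. Then:
\begin{enumerate}
\item[(a)] $\bP(\tau\le t)\le C[w(R_0)+t]/T$.
\item[(b)] $\bE\tau\le CT$ and $\bE\int_0^\tau w(R)\,\dd t\le CT\log(1/\alpha)$.
\item[(c)] $\bE\int_0^\tau\one\{R\notin[\alpha/\Lambda,\Lambda\alpha]\}\,\dd t\le[\eta(\Lambda)+o(1)]T$, where $\eta(\Lambda)\to0$ as $\Lambda\to\infty$.
\item[(d)] If $g=0$, $t\sim\alpha^{-1/2}$ and $\Lambda\ge1$ is fixed, then $\bP(\tau\le t)\sim t/T$ uniformly for $R_0\in[\alpha/\Lambda,\Lambda\alpha]$.
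\end{enumerate}
\end{prop}

\begin{proof}
Suppose $|g|\le g_0$ and put $m_\pm=m\,\ee^{\pm2g_0R}$. For continuous $\chi\ge0$ let
\[
v_\pm(R)=\frac2{\alpha^2}\int_0^R\frac1{m_\pm(s)}\int_0^s\chi(y)m_\pm(y)\,\dd y\,\dd s.
\]
Then $\cL v_+\le\chi\le\cL v_-$. Taking $\chi=1$ gives $v_+\asymp w$ and $v_+(\xi)\bP(\tau\le t)\le v_+(R_0)+t$, which is (a). The inequality for $v_-$ gives
\[
\bE\int_0^\tau\chi(R)\,\dd t\le C\int_0^\xi\chi\Gamma,\qquad \Gamma(y)=\frac{2m(y)}{\alpha^2}\int_y^\xi\frac{\dd s}{m(s)},
\]
and this extends to measurable $\chi\ge0$. Note that $\int_0^\xi\Gamma=T$. We have
\[
\Gamma(y)\le\frac{CT}{\alpha^2}\,m(y)\,[1+\log_+(\alpha/y)]\quad(y\le R_c),\qquad
\Gamma(y)\le\frac C{\alpha+y-R_c}\quad(y\ge R_c).
\]
The first bound follows from Laplace's method, and the second from $-U'(s)\ge c(s-R_c)$ on $[R_c,\xi]$. Since $m(y)\le y\ee^{-cy^2/\alpha^2}$ for $y\le R_c$, we obtain (c). To bound $\int w\Gamma$, use $w\le C$ on $[0,\alpha]$, then $mw\le C\alpha^2/U'$ on $[\alpha,R_c-\alpha]$, and $w\le T$ on the rest. This gives (b).

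For (d), write $p(R_0)=\bP(\tau\le t)$, an increasing function. From $\cL w=1$ we have $p(\Lambda\alpha)\le[w(\Lambda\alpha)+t]/T\sim t/T$. Put $r=\alpha/\Lambda$. The probability of reaching $\xi$ before $r$ from $R\ge r$ is $\int_r^Rm^{-1}/\int_r^\xi m^{-1}$. This is at most $Cw(R)/T$, because $\int_0^rm\ge c\alpha^2$. Thus $p(R)\le p(r)+Cw(R)/T$ for all $R$. Starting at the origin, the Markov property and (b) give
\[
\bE(\tau\wedge t)=\int_0^\infty\bP(s<\tau\le s+t)\,\dd s=\bE\int_0^\tau p(R)\,\dd s\le Tp(r)+C\log(1/\alpha).
\]
The left side is asymptotic to $t$ by (a), so $p(r)\ge(1-o(1))t/T$.
\end{proof}

\subsection{The noise along an escaping path}

Set $L=\alpha^{-1/2}$. We now condition an unforced node to escape within time $L$. We use F\"ollmer's theorem~\cite{follmer} in the form of~\cite[Theorem~2]{lehec}: if $\bQ$ is absolutely continuous with respect to Wiener measure, then there is an adapted process $u$ such that $W-\int u\,\dd t$ is a $\bQ$-Wiener process and $\frac12\bE_\bQ\int|u|^2\dd t$ equals the relative entropy of $\bQ$.

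\begin{prop}
\label{prop:path}
Fix $\Lambda$, let $g=0$ and $R_0\in[\alpha/\Lambda,\Lambda\alpha]$, and put $\bQ=\bP(\,\cdot\mid\tau\le L)$. Let $\tau_c$ be the first time that $R=R_c$. There are a $\bQ$-Wiener process $B$ and an adapted process $\tilde v$ such that
\begin{equation}
\alpha\,\dd W=\alpha\,\dd B+\left[2\nabla U(z)\one_{t\le\tau_c}+\tilde v\right]\dd t,\qquad \bE_\bQ\int_0^L|\tilde v|^2\dd t\le C\alpha^2L.
\label{eq:path}
\end{equation}
Under $\bQ$, the phase of $z(\tau_c)$ converges in law to the uniform distribution.
\end{prop}

\begin{proof}
The relative entropy is $-\log\bP(\tau\le L)$. By Proposition~\ref{prop:node}(d), we can therefore write $\alpha\,\dd W=\alpha\,\dd B+v\,\dd t$ with
\[
\bE_\bQ\int_0^L|v|^2\dd t\le4H+O(\alpha^2\log(1/\alpha)).
\]
It\^o's formula for $U$ gives $\bE_\bQ\int_0^{\tau_c}\nabla U\cdot(v-\nabla U)\,\dd t=H+O(\alpha^2L)$. Now \eqref{eq:path} follows from the identity $|v-2\nabla U|^2=|v|^2-4\nabla U\cdot(v-\nabla U)$.

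The conditioning involves only the radial path. Given that path, the phase increment up to $\tau_c$ is Gaussian with variance $\alpha^2\int_0^{\tau_c}R^{-2}\dd t$. It suffices to show that this variance tends to infinity in $\bQ$-probability. For fixed $S,s,\Lambda'$ consider the event
\[
E=\Big\{\tau_c>s,\ \ R(s)>\alpha/\Lambda',\ \ \alpha^2\int_0^sR^{-2}\dd t>S\Big\}.
\]
The Markov property at time $s$ and Proposition~\ref{prop:node}(d) give $\bQ(E)\ge(1-o(1))\bP(E)$. Under $\bP$, along any sequence for which $z(0)/\alpha$ converges, $z/\alpha$ converges on $[0,s]$ to the ergodic process $\dd y=-\nu y\,\dd t+\dd W$. So for any $S$ we can make $\liminf\bP(E)$ as close to one as we wish, by taking first $s$ and then $\Lambda'$ large.
\end{proof}

\section{Sequential escapes in the low noise limit}
\label{sec:master}

The network is
\begin{equation}
\dd z_i=\Big[f(z_i)+\beta\sum_jA_{ji}(z_j-z_i)\Big]\dd t+\alpha\,\dd W_i,\qquad z_i(0)=0,\qquad i=1,\dots,N,
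\label{eq:net}
\end{equation}
with independent $W_i$. The weight of the link from $j$ to $i$ is $A_{ji}\ge0$, with $A_{ii}=0$, and we put $d_i=\sum_jA_{ji}$. Write $z_i=R_i\ee^{\imath\phi_i}$. Let $\tau^{(i)}$ be the escape time of node $i$, so that $T_N^{N|0}=\bE\max_i\tau^{(i)}$, and let $\tau^1=\min_i\tau^{(i)}$. In this section $A$ is fixed and constants may depend on it.

\subsection{A master equation with explicit rates}

Let $K=\kappa A$ with $\kappa\ge0$. For a set $X$ of nodes put $K_i(X)=\sum_{j\in X}K_{ji}$, and put $K_i=\kappa d_i$. Consider the diffusion of the phases $(\phi_j)_{j\in X}$ with generator
\begin{equation}
\mathcal A_X=\sum_{j\in X}\Big[\frac1{2R_{\max}^2}\frac{\partial^2}{\partial\phi_j^2}+\sum_{l\in X}K_{lj}\sin(\phi_l-\phi_j)\frac\partial{\partial\phi_j}\Big].
\label{eq:phase}
\end{equation}
It is elliptic on a torus, so its law converges to a unique stationary distribution $\pi_X$. With $I_n$ denoting the modified Bessel functions, define for $i\notin X$
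\begin{equation}
r_i^X=\int\rho_i\,\dd\pi_X,\qquad \rho_i(\phi)=\ee^{-aK_i}I_0\Big(b\Big|\sum_{j\in X}K_{ji}\ee^{\imath\phi_j}\Big|\Big).
\label{eq:rates}
\end{equation}
Equivalently,
\begin{equation}
\rho_i(\phi)=\ee^{-aK_i}\int_0^{2\pi}\prod_{j\in X}\ee^{bK_{ji}\cos(\phi_j-\psi)}\,\frac{\dd\psi}{2\pi}.
\label{eq:psi}
\end{equation}
The \emph{escape chain} starts at $X=\emptyset$ and adds node $i$ to $X$ at rate $r_i^X$. Let $\cT(K)$ be the mean time until it contains every node.

\begin{prop}
\label{prop:master}
If $\alpha\to0$ and $\beta/\alpha^2\to\kappa<\infty$, then $(\tau^{(i)}/T)_{i\le N}$ converges in law to the vector of times at which the nodes join the escape chain. Moreover $T_N^{N|0}/T\to\cT(\kappa A)$.
\end{prop}

\begin{proof}
Since $U(R_{\max})<0$, we can choose $U_*$ with $\max\{U(\xi),U(R_{\max})+H\}<U_*<H$. Let $\xi_-\in(R_c,\xi)$ and $\xi_+>R_{\max}$ solve $U(\xi_\pm)=U_*$, and fix $0<\delta<\min(R_c,\xi_+-R_{\max})$. Define
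\[
S_X=\{R_l\le\delta\text{ for }l\notin X,\quad\xi\le R_j\le R_{\max}+\delta\text{ for }j\in X\}.
\]
Fix a proper subset $X$. Let $\zeta$ be the first time that a node outside $X$ reaches radius $\xi$, or the radius of a node in $X$ leaves $(\xi_-,\xi_+)$. For $i\notin X$ put
\[
E_i=\{R_i(\zeta)=\xi\},\qquad F_i=E_i\cap\{z(\zeta)\in S_{X\cup\{i\}}\}.
\]
Write the coupling term at node $l$ as $\alpha^2g_l$. Until $\zeta$ the $g_l$ are bounded. When studying the process up to $\zeta$ we set them to zero afterwards, so that Proposition~\ref{prop:node} applies.

\paragraph{Short times.}
Let $\mathcal G_\Lambda$ be the set where $R_l\in[\alpha/\Lambda,\Lambda\alpha]$ for $l\notin X$ and $|R_j-R_{\max}|\le\Lambda\alpha$ for $j\in X$. We claim that, uniformly for $z\in\mathcal G_\Lambda$,
\begin{equation}
\bP_z(\zeta\le L,\ F)=\frac LT\,[\rho_i(\phi)+o(1)]\qquad\text{for }F=E_i\text{ and }F=F_i.
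\label{eq:window}
\end{equation}
Let $\bP^0$ be the law of the uncoupled system started at $z$, and let $\bQ=\bP^0(\,\cdot\mid\tau^{(i)}\le L)$. By Girsanov's theorem the left side is $\bP^0(\tau^{(i)}\le L)\,\bE_\bQ[D\one_F]$, where
\[
\log D=\alpha\sum_l\int_0^Lg_l\cdot\dd W_l-\frac{\alpha^2}2\sum_l\int_0^L|g_l|^2\dd t.
\]
Up to a factor $\ee^{O(\alpha^2L)}$, $D^2$ is the density obtained by doubling the $g_l$. Parts (a) and (d) of Proposition~\ref{prop:node} therefore give $\bE_\bQ D^2\le C$. It remains to find the limit in law of $D\one_F$.

Under $\bQ$ the nodes other than $i$ are unconditioned and independent of node $i$. During $[0,L]$ they move by $O(\alpha\sqrt L)$ in probability. Indeed $\cL R^2\le2\alpha^2$ for $R\le R_c$. In the annulus $\xi_-<R<\xi_+$ the phase is a martingale with quadratic variation $O(\alpha^2L)$, and
\begin{equation}
\cL(R-R_{\max})^2\le-c(R-R_{\max})^2+C\alpha^2.
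\label{eq:annulus}
\end{equation}
It follows that $\bQ(F_i)\to1$. Also, with $\bQ$-probability tending to one, $\zeta\ge\tau_c$, where $\tau_c$ refers to node $i$. Until $\zeta\wedge L$ we have $g_i=\nabla G(z_i)+O(\alpha\sqrt L)$ in probability, where
\[
G(y)=\frac\beta{\alpha^2}\Big[\sum_jA_{ji}\,z_j(0)\cdot y-\frac{d_i}2|y|^2\Big].
\]
The terms of $\log D$ with $l\ne i$ tend to zero. By \eqref{eq:path} and the Cauchy--Schwarz inequality, with errors in $\bQ$-probability,
\[
\log D=2\int_0^{\tau_c}\nabla G(z_i)\cdot\nabla U(z_i)\,\dd t+O(\alpha L^{3/2})=2G(z_i(\tau_c))+o(1).
\]
The second equality is It\^o's formula, since $\dd z_i=(\nabla U+\tilde v)\dd t+\alpha\,\dd B$ before $\tau_c$. Writing $z_i(\tau_c)=R_c\ee^{\imath\psi}$ gives
\[
\log D=-aK_i+b\sum_{j\in X}K_{ji}\cos(\phi_j-\psi)+o(1).
\]
By Proposition~\ref{prop:path}, $\psi$ is asymptotically uniform, so \eqref{eq:psi} gives \eqref{eq:window}. The argument applies to any sequence of initial points in $\mathcal G_\Lambda$, which gives the uniformity.

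\paragraph{Times of order $T$.}
Now start anywhere in $S_X$ and let $t$ be bounded. Choose $\lambda<1$ with $\lambda[U_*-U(R_{\max})]>H$. For $j\in X$, the function $\Phi=\exp(2\lambda[U(R_j)-U(R_{\max})]/\alpha^2)$ satisfies
\[
\cL\Phi\le\Phi\,[C-2\lambda(1-\lambda)U'(R_j)^2/\alpha^2]\le C'
\]
in the annulus. Hence an exit from the annulus at a time $\zeta\le tT$ has probability $o(1)$. Also $\bP(\zeta\le L)\to0$, by Proposition~\ref{prop:node}(a) and \eqref{eq:wbounds}.

Inequality \eqref{eq:annulus} also holds with the coupling present. Together with Proposition~\ref{prop:node}(c), it shows that the mean time spent outside $\mathcal G_\Lambda$ before $\zeta\wedge tT$ is at most $[\eta'(\Lambda)+o(1)]T$, where $\eta'(\Lambda)\to0$.

For $F=E_i$ or $F_i$, the Markov property gives
\begin{equation}
\frac1L\int_0^{tT}\bP(s<\zeta\le s+L,\ F)\,\dd s=\frac1L\,\bE\int_0^{\zeta\wedge tT}\bP_{z(s)}(\zeta\le L,\ F)\,\dd s.
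\label{eq:slide}
\end{equation}
The left side lies between $\bP(L\le\zeta\le tT,F)$ and $\bP(\zeta\le tT+L,F)$. On the right, parts (a) and (b) of Proposition~\ref{prop:node} bound the contribution from outside $\mathcal G_\Lambda$ by $C\eta'(\Lambda)+CL^{-1}\log(1/\alpha)+o(1)$. Applying \eqref{eq:window} and letting $\Lambda\to\infty$ shows that \eqref{eq:slide} equals $T^{-1}\bE\int_0^{\zeta\wedge tT}\rho_i(\phi(s))\,\dd s+o(1)$.

To average over the phases, take a smooth solution of $\mathcal A_X\chi=\rho_i-r_i^X$. The polar form of \eqref{eq:net} gives
\[
\alpha^{-2}\cL\chi=\mathcal A_X\chi+O\Big(\sum_{l\notin X}R_l+\sum_{j\in X}|R_j-R_{\max}|\Big)+o(1).
\]
The occupation bound then implies $\bE\int_0^{\zeta\wedge tT}(\rho_i-r_i^X)\,\dd s=O(\alpha^{-2})+o(T)$. Since $L/T\to0$, we conclude that
\[
\bP(\zeta\le tT,\ F)=r_i^X\int_0^t\bP(\zeta>sT)\,\dd s+o(1).
\]
Put $r=\sum_{i\notin X}r_i^X$. Summing over $i$ and using Gronwall's inequality gives $\bP(\zeta>tT)\to\ee^{-rt}$. Therefore $\bP(\zeta\le tT,F_i)\to(r_i^X/r)(1-\ee^{-rt})$, uniformly over initial points in $S_X$. Applying the strong Markov property $N$ times proves the convergence in law.

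\paragraph{Means.}
The function $Y=\sum_l|z_l|^2$ satisfies $\cL Y\le C-cY^3$. Hence $\bE Y(1)\le Y_0$, with $Y_0$ independent of the initial point. Moreover
\[
\cL\ee^{Y/\alpha^2}=\alpha^{-2}\ee^{Y/\alpha^2}(\cL Y+2Y)\le C\alpha^{-2}\ee^{Y_1/\alpha^2}
\]
for a constant $Y_1\ge4Y_0$. So, starting from $Y\le4Y_0$, the process stays in $\{Y\le Y_1+2H+1\}$ for any fixed multiple of $T$ with probability $1-o(1)$. In that set Proposition~\ref{prop:node}(b) applies. Thus $\bP_z(\tau^{(i)}>1+C'T)\le1/2$ for every $z$, if $C'$ is large and $\alpha$ small. Iterating this bound shows that $\tau^{(i)}/T$ is uniformly integrable.
\end{proof}

For two bidirectionally coupled nodes, the first and second stages of the chain have means $\ee^{a\kappa}/2$ and $\ee^{a\kappa}/I_0(b\kappa)$. These are the low noise forms of the two quantities estimated from simulations in~\cite[Section~4.3]{cta}.

\subsection{Larger coupling strengths}

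\begin{prop}
\label{prop:large}
Suppose $d:=\min_id_i>0$. If $\alpha\to0$ and $\beta/\alpha^2\to\infty$, then $\tau^1/T\to\infty$ in probability.
\end{prop}

\begin{proof}
Write $(Jz)_i=\sum_jA_{ji}(z_j-z_i)$. We work before time $\tau^1$, so $z$ is bounded. By passing to subsequences we may assume that $\beta$ is bounded or that $\beta\to\infty$.

\paragraph{Bounded $\beta$.}
Let $\varepsilon=c_0\beta$, where $c_0>0$ is small and will be chosen last. The constants below do not depend on $c_0$. The matrix $P=I+\varepsilon J$ is stochastic and commutes with $J$. Hence $y=Pz$ satisfies
\[
\dd y_i=[f(y_i)+\Delta_i+\beta(Jy)_i]\dd t+\alpha s_i\,\dd\widetilde W_i,\qquad s_i^2=\sum_jP_{ij}^2\le1-\varepsilon d,
\]
where each $\widetilde W_i$ is a standard planar Wiener process and $\Delta_i=\sum_jP_{ij}f(z_j)-f(y_i)$. The linear term in the Taylor expansion about $y_i$ cancels, so
\[
|\Delta_i|\le C\sum_jP_{ij}|z_j-y_i|^2\le C\varepsilon\sum_jA_{ji}|y_j-y_i|^2+C\varepsilon^2.
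\]
Take $\lambda=1+\varepsilon d/2$ in \eqref{eq:Psi}. Put $q_i=|y_i|^2$ and $F=\sum_i\Psi(q_i)$, while all $q_i<R_c^2$. The drift $f(y_i)$ and the noise contribute to $\cL\Psi(q_i)$ the amount
\[
-2qk\Psi'+2\alpha^2s_i^2(q\Psi')'=2k-2(1-\lambda s_i^2)k\ee^x\le2\nu-\varepsilon dk\ee^x,
\]
evaluated at $q_i$. The coupling contributes
\[
\beta\Psi'(q_i)\sum_jA_{ji}\left(q_j-q_i-|y_j-y_i|^2\right).
\]
For small $c_0$, the last term here absorbs the first term in the bound on $\Delta_i$. By \eqref{eq:mono}, $\Psi'(q_i)(q_j-q_i)\le C\Psi(q_j)$. Therefore
\begin{equation}
\cL F\le\sum_i\left[2\nu-\varepsilon dk\ee^x+C\varepsilon^2\sqrt q\,\Psi'+C\beta\Psi\right]_{q=q_i}.
\label{eq:LF}
\end{equation}
By \eqref{eq:Psi} and \eqref{eq:Psibounds}, the last two terms total at most $Ck\ee^x[\varepsilon^2/U'+\beta\alpha^2/(U')^2]$, with $U'$ evaluated at $\sqrt q$. Set $h=C_1(\varepsilon+\alpha/\sqrt{c_0})$ with $C_1$ large. Then each summand in \eqref{eq:LF} is at most $2\nu$ when $h\le\sqrt q\le R_c-h$. When $\sqrt q\le h$ it is at most $C\ee^{Ch^2/\alpha^2}$, by \eqref{eq:Psibounds}. On the other hand, integrating $\Psi'$ over $R_c-h-\alpha\le\sqrt q\le R_c-h$ gives
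\[
\Psi((R_c-h)^2)\ge c\,\alpha\,\ee^{(2\lambda H-Ch^2)/\alpha^2}.
\]
Since $|y_i-z_i|\le C\varepsilon$, some $|y_i|$ reaches $R_c-h$ before $\tau^1$. Optional stopping now yields
\begin{equation}
\bP(\tau^1\le tT)\le Ct\exp\left[(Ch^2-\varepsilon dH)/\alpha^2\right].
\label{eq:slow}
\end{equation}
For small enough $c_0$ the exponent is at most $C/c_0-\varepsilon dH/(2\alpha^2)$, which tends to $-\infty$.

\paragraph{Unbounded $\beta$.}
The matrix $J$ generates a finite Markov chain with no absorbing state. Let $\Pi=\lim_{t\to\infty}\ee^{tJ}$ and now put $y=\Pi z$. Every closed class of this chain has at least two states. For $i$ in a closed class we therefore have $s_i^2:=\sum_j\Pi_{ij}^2\le1-\varepsilon d$, where $\varepsilon>0$ is now small and fixed. The vector $y$ is constant on each closed class, and its other entries are convex combinations of these constants.

The eigenvalues of $J$ on $\ker\Pi$ have negative real parts. So there is a positive definite quadratic form $S$ on $\ker\Pi$ with $\nabla S(u)\cdot Ju=-|u|^2$. For fixed $\Lambda$, the function $\Phi=\exp[\Lambda S(z-y)/\alpha^2]$ satisfies
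\[
\cL\Phi\le\alpha^{-2}\Phi\left(C_\Lambda-\Lambda\beta|z-y|^2\right)\le\ee^{o(1)/\alpha^2},
\]
because the bracket is positive only where $|z-y|^2=O(1/\beta)$. Taking $\Lambda$ large shows that $|z-y|\le\varepsilon^2$ until $\tau^1\wedge tT$, with probability $1-o(1)$. While this holds, each $i$ in a closed class obeys $\dd y_i=[f(y_i)+O(\varepsilon^2)]\dd t+\alpha s_i\,\dd\widetilde W_i$. Summing only over these $i$ gives \eqref{eq:LF} without its last term. Hence \eqref{eq:slow} holds up to $o(1)$, with $h=C_1(\varepsilon+\alpha)$. Its right side tends to zero if $\varepsilon$ is small.
\end{proof}

If $d_i=0$ for some $i$, then node $i$ is autonomous and $T_N^{N|0}\ge T$. Otherwise, apply Propositions~\ref{prop:master} and~\ref{prop:large} along subsequences on which $\beta/\alpha^2$ converges in $[0,\infty]$. This gives
\begin{equation}
\sigma(A)=\inf_{\kappa\ge0}\cT(\kappa A)\quad\text{if all }d_i>0,\qquad\sigma(A)\ge1\quad\text{otherwise}.
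\label{eq:reduce}
\end{equation}
In the first case the lower limit in \eqref{eq:sigma} is a limit.

\section{The fastest directed networks}
\label{sec:directed}

From now on limits are as $N\to\infty$, and constants do not depend on $N$ or on the network.

\begin{thm}
\label{thm:directed}
Let $0<\nu<3/4$ and $R_c<\xi<R_{\max}$, and let $s_N$ be as in \eqref{eq:sN}.
\begin{enumerate}
\item[(a)] The infimum of $\sigma(A)$ over all networks of $N$ nodes with nonnegative weights is $(1+o(1))s_N$.
\item[(b)] For all large $N$ there is a network of $N$ nodes, with $A_{ji}\in\{0,1\}$ and in-degrees at most $18$, for which $\sigma(A)\le Cs_N$.
\end{enumerate}
\end{thm}

By \eqref{eq:reduce} we need only study the escape chain. Define
\begin{equation}
M(\kappa)=\ee^{-a\kappa}I_0(b\kappa),\qquad\text{so that}\qquad M(\kappa)\sim\frac{\ee^{(b-a)\kappa}}{\sqrt{2\pi b\kappa}}\quad(\kappa\to\infty).
\label{eq:M}
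\end{equation}
This is the rate of a node with a single input of weight $\kappa$, once that input has escaped. Since $I_0$ is increasing and $1\le I_0(u)\le\ee^u$ for $u\ge0$, formula \eqref{eq:rates} gives
\begin{equation}
r_i^\emptyset=\ee^{-aK_i}\le r_i^X\le\min\left\{M(K_i),\ \ee^{-aK_i+bK_i(X)}\right\}.
\label{eq:ratebounds}
\end{equation}
We write $P_N=\sqrt{2\pi}\,(\log N)^{3/2}$, so that $s_N=\theta^{-\theta}(1-\theta)^{\theta-1}P_N^\theta N^{\theta-1}$.

\subsection{The lower bound}

A node can be recruited quickly only if its total input weight is large, and in that case it is unlikely to escape first. We make this trade-off quantitative.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:directed}(a)]
We may assume $\cT(K)\le2s_N$. Write $\cT(K)=t_1+t_2$, where $t_1=1/\sum_i\ee^{-aK_i}$ is the mean time to the first escape. Order the numbers $M(K_i)$ as $M_1\le\dots\le M_N$. By \eqref{eq:ratebounds}, $M_1\ge1/\cT(K)\ge1/(2s_N)$.

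After the first escape, at least $n-1$ of the first $n$ nodes in this order remain. Their rates never exceed $M_n$, so
\begin{equation}
t_2\ge\frac1{M_n}\sum_{l=1}^{n-1}\frac1l\ge\frac{\log n}{M_n}.
\label{eq:t2}
\end{equation}
Since $M_1\to\infty$, \eqref{eq:M} gives $\ee^{-aK_i}\sim g(M(K_i))$ uniformly in $i$, where
\[
g(M)=\left(M\sqrt{2\pi\log M/(1-\theta)}\right)^{-\gamma}
\]
is decreasing. Fix $\eta\in(0,1)$ and put $\bar t_2=t_2+\eta s_N$, so that $\bar t_2\asymp s_N$. Using \eqref{eq:t2} for $n>N^{1-\eta}$, we find
\[
\frac1{t_1}\le(1+o(1))\left[N^{1-\eta}g\Big(\frac1{2s_N}\Big)+Ng\Big(\frac{(1-\eta)\log N}{\bar t_2}\Big)\right]
=(1+o(1))\,N\left(\frac{\bar t_2}{(1-\eta)P_N}\right)^{\gamma}.
\]
Here both arguments of $g$ are $N^{1-\theta+o(1)}$, so the first term in the bracket is negligible. Raising to the power $1-\theta$ gives
\[
t_1^{1-\theta}\,\bar t_2^{\,\theta}\ge(1-o(1))(1-\eta)^\theta P_N^\theta N^{\theta-1}.
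\]
By the weighted arithmetic--geometric mean inequality,
\[
\cT(K)+\eta s_N=t_1+\bar t_2\ge\Big(\frac{t_1}{1-\theta}\Big)^{1-\theta}\Big(\frac{\bar t_2}\theta\Big)^\theta\ge(1-o(1))(1-\eta)^\theta s_N.
\]
The errors are uniform in $K$, and $\eta$ is arbitrary.
\end{proof}

\subsection{A network that attains the bound}

Almost every node must be able to start the cascade, and its escape must then be passed quickly to all the others. We collect the signal through a tree and broadcast it from the root.

Choose a power of two, $n$, with $\sqrt{\log N}\le N/n<2\sqrt{\log N}$. Take a complete binary tree with $n$ leaves, with links directed towards the root. Call its $n-1$ internal nodes \emph{junctions}, and give the two links into each junction the weights $6$ and $12$. Arrange the other $N-n+1$ nodes into $n$ directed \emph{lines} of nearly equal length, at most $\ell=\lceil N/n\rceil$, whose last nodes are the leaves of the tree. Link the root to the first node of every line. Each line node thus has one input, and we give it weight $1$. Finally, choose $\kappa$ by
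\[
\ee^{b\kappa}=\frac{1-\theta}\theta\,NP_N.
\]
Writing $M=M(\kappa)$, we obtain from \eqref{eq:M}
\begin{equation}
\frac{\ee^{a\kappa}}N=(1-\theta)s_N,\qquad\frac{\log N}M\sim\theta s_N.
\label{eq:balance}
\end{equation}

We shall use an elementary estimate. Suppose that each of at most $N$ random times $S_v$ is stochastically dominated by a sum of $p$ independent exponentials of rate $r$. Then $\bE\ee^{(1-\eta)rS_v}\le\eta^{-p}$ for $0<\eta<1$, so Jensen's inequality gives
\begin{equation}
\bE\max_vS_v\le\frac{\log N+p\log(1/\eta)}{(1-\eta)r}.
\label{eq:max}
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:directed}(a)]
The unequal weights at a junction prevent its inputs from cancelling. Whatever their phases, once either input has escaped the junction has rate at least $M'=\ee^{-18a\kappa}I_0(6b\kappa)$. Since $\theta<1/(2\sqrt3)<5/17$, we have
\begin{equation}
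6(b-3a)>b-a,
\label{eq:margin}
\end{equation}
and hence $M'\ge N^cM$. We divide the cascade into four stages.

By \eqref{eq:ratebounds}, some line node escapes after a mean time at most $\ee^{a\kappa}/(N-n+1)\sim(1-\theta)s_N$. Following the path from that node, the root has escaped after a further mean time at most $\ell/M+(\log_2n)/M'=o(s_N)$. Next, \eqref{eq:max} with $p=\ell=o(\log N)$ and arbitrary $\eta$ shows that all line nodes have escaped after a further mean time at most $(1+o(1))\theta s_N$. Finally, \eqref{eq:max} shows that the remaining junctions need a mean time $O(\log N/M')=o(s_N)$. Adding these bounds gives $\cT(\kappa A)\le(1+o(1))s_N$.
\end{proof}

\subsection{Unweighted networks}

A heavy link can be replaced by parallel paths, provided that the phases arriving along them do not cancel.

\begin{proof}[Proof of Theorem~\ref{thm:directed}(b)]
Replace each link of weight $6$ or $12$ by that many \emph{relay} nodes. A relay has one input, from the source of the old link, and one output, to its junction. All links now have weight $1$. Shorten the lines so that there are $N$ nodes in total, which is possible because $19n=o(N)$. Keep the same $\kappa$. Call a junction together with its $18$ relays a \emph{cell}.

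We claim that if a source of a cell has escaped and its junction has not, then some unescaped node of the cell has rate at least $M$. This is clear if an escaped source has an unescaped relay in the cell. Otherwise we estimate the rate of the junction.

The escaped relays of the cell feed only the junction, which is not in $X$. They therefore influence no other phase in \eqref{eq:phase}. Start that diffusion with independent uniform phases, and condition on the paths of all the other phases. At any given time these relays are then independent, and those with a common source are identically distributed. So the conditional expectation of the product in \eqref{eq:psi} factorises. A relay whose source is not in $X$ remains uniform and contributes $I_0(b\kappa)\ge1$. The relays of an escaped source each contribute the same factor $\chi(\psi)$, where
\[
\chi(\psi)\ge\ee^{-b\kappa},\qquad\int_0^{2\pi}\chi(\psi)\,\frac{\dd\psi}{2\pi}=I_0(b\kappa).
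\]
If one source has escaped, Jensen's inequality bounds the integral in \eqref{eq:psi} below, in expectation, by $I_0(b\kappa)^6$. If both have, use the pointwise bound for the group of six and Jensen's inequality for the group of twelve. Letting the diffusion converge to $\pi_X$, we find in either case that the junction has rate at least
\[
\ee^{-18a\kappa-6b\kappa}I_0(b\kappa)^{12}=\ee^{6(b-3a)\kappa-o(\kappa)}.
\]
By \eqref{eq:margin} this exceeds $M$ for large $N$, which proves the claim.

It follows that the delay from a source to its junction is dominated by a sum of $19$ independent exponentials of rate $M$. The first line node escapes after a mean time $O(s_N)$. Every node can be reached from it, by way of the root, through at most $2\ell$ line nodes, $2\log_2n$ cells and one final relay. Now \eqref{eq:max} with $p=O(\log N)$ and \eqref{eq:balance} bound the remaining mean time by $O(s_N)$.
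\end{proof}

\section{Bidirectionally coupled networks}
\label{sec:bi}

With symmetric weights, a node is held back by the neighbours that it will later recruit. This changes the exponent.

\begin{thm}
\label{thm:bi}
Let $0<\nu<3/4$, $R_c<\xi<R_{\max}$ and $\gamma=\theta/(1-\theta)$. For large $N$, the infimum over symmetric networks of $N$ nodes with nonnegative weights satisfies
\[
c\,N^{\gamma-1}(\log N)^{-\gamma}\le\inf_{A=A^{\mathsf T}}\sigma(A)\le N^{\gamma-1+o(1)}.
\]
\end{thm}

Since $\gamma>\theta$, the unweighted networks of Theorem~\ref{thm:directed}(b) are faster than every symmetric network by a factor of at least $N^{\theta^2/(1-\theta)-o(1)}$.

\subsection{The cost of starting a cascade}

We organise the escaped nodes into a random forest and show that a cascade needs a tree with large boundary weight. The linking rule is borrowed from the random-cluster representation of Fortuin and Kasteleyn~\cite{fk}, and the sum over trees is the usual one from cluster expansions.

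\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:bi}]
Let $K$ be symmetric. The rates $\bar r_j^X=\ee^{-aK_j+bK_j(X)}$ increase with $X$ and bound $r_j^X$ from above. The chain with these rates can therefore be coupled to contain the escape chain at all times. With $c_1>0$ to be chosen, define $t$, $\bar K$ and $K_*$ by
\[
t=c_1N^{\gamma-1}(\log N)^{-\gamma},\qquad\bar K=\frac{8\log N}{a\theta},\qquad\mu:=tb\,\ee^{(b-2a)K_*}=\frac1{4\bar K}.
\]
For large $N$ we have $K_*>0$ and $t\le\theta/8$. Call node $j$ \emph{heavy} if $K_j>\bar K$, and \emph{light} otherwise. Let $Y$ be the chain with rates $\bar r$ in which heavy nodes are forbidden to escape.

We grow a forest on $Y$ as follows. When $j$ escapes, it links to each existing tree $F$ independently with probability $1-\ee^{-bK_j(F)}$. The other end of the link is $i\in F$ with probability $K_{ij}/K_j(F)$. Put $\partial F=\sum_{i\in F,\,l\notin F}K_{il}$, and stop the process as soon as a tree with $\partial F>K_*$ appears.

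Consider the transition in which $j$ escapes and links precisely to nodes $i_1,\dots,i_p$ of the trees $F_1,\dots,F_p$, forming a tree $F$. We allow $p=0$. With $u_l=K_j(F_l)$, its rate is
\[
\ee^{-aK_j}\prod_{l=1}^pK_{i_lj}\,\frac{\ee^{bu_l}-1}{u_l}.
\]
Symmetry gives $\partial F\le K_j+\sum_l(\partial F_l-2u_l)$. Before stopping, $u_l\le\partial F_l\le K_*$. The rate is therefore at most
\begin{equation}
\ee^{-a\partial F}\prod_{l=1}^p\left[\ee^{a\partial F_l}\,bK_{i_lj}\,\ee^{(b-2a)K_*}\right].
\label{eq:merge}
\end{equation}

Now fix a family of disjoint trees of light nodes, with $n$ nodes in all. For each of the $n!$ orders of arrival, the transitions needed to build them as components are determined. The probability that these transitions occur in that order by time $t$ is at most $t^n/n!$ times the product of their rates. In this product the boundary factors in \eqref{eq:merge} telescope. Thus the probability that all trees of the family are components of the stopped forest at time $t$ is at most
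\begin{equation}
\prod_F\ee^{-a\partial F}\,\Omega(F),\qquad\text{where}\quad\Omega(F)=t\prod_{\text{links }\{i,j\}\text{ of }F}\mu K_{ij}.
\label{eq:forest}
\end{equation}
Let $Z_h(i)$ be the sum of $\Omega(F)/t$ over trees of light nodes rooted at $i$ with depth at most $h$. Then $Z_0=1$, and if $Z_h\le2$ then
\[
Z_{h+1}(i)\le\prod_j(1+2\mu K_{ij})\le\ee^{2\mu\bar K}<2.
\]
Hence $\sum_{F\ni i}\Omega(F)\le2t$ for every light $i$. In particular, a given node belongs to the stopped forest at time $t$ with probability at most $2t$. Since $a/(b-2a)=\gamma/(1-\gamma)$, the probability of stopping by time $t$ is at most
\[
2Nt\,\ee^{-aK_*}=2N\,t^{1/(1-\gamma)}(4b\bar K)^{\gamma/(1-\gamma)}\le\frac14,
\]
provided that $c_1$ is small enough.

It remains to restore the heavy nodes. For heavy $j$, expand $\ee^{aK_j(Y)}=\prod_F[1+(\ee^{aK_j(F)}-1)]$ over the components of the stopped forest. Applying \eqref{eq:forest} and $K_j(F)\le\partial F$ gives
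\[
\bE\,\ee^{aK_j(Y(t))}\le\exp\Big(\sum_FaK_j(F)\,\Omega(F)\Big)\le\ee^{2atK_j}.
\]
So $K_j(Y(t))>\theta K_j/2$ has probability at most $\ee^{-a\theta K_j/4}\le N^{-2}$. Outside this event, the suppressed rate of node $j$ is at most $\ee^{-aK_j/2}\le N^{-2}$ throughout $[0,t]$.

The unrestricted chain agrees with $Y$ until either $Y$ is stopped or a heavy node escapes. It therefore contains all the nodes at time $t$ with probability at most $1/4+2/N+2t<1/2$. Hence $\cT(K)\ge t/2$, and \eqref{eq:reduce} completes the proof.
\end{proof}

\subsection{A comb that attains the exponent}

For symmetric $K$, the density of $\pi_X$ is proportional to
\[
\exp\Big(2R_{\max}^2\sum_{j<l,\ j,l\in X}K_{jl}\cos(\phi_j-\phi_l)\Big).
\]
Expanding the exponential shows that its Fourier coefficients are nonnegative, a standard fact for ferromagnetic plane rotators; see~\cite{ginibre}. Insert $\ee^{u\cos\psi}=\sum_nI_n(u)\ee^{\imath n\psi}$ in \eqref{eq:psi} and integrate against $\pi_X$. Every term is nonnegative, and keeping only the constant one gives
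\begin{equation}
r_i^X\ge\ee^{-aK_i}\prod_{j\in X}I_0(bK_{ji}).
\label{eq:product}
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:bi}]
Fix $\eta\in(0,1)$, and choose an integer $p$ so that $u=(1+\eta)^p$ satisfies $(b-3a)u\ge2(b-a)$. Put $n=\lfloor N/(p+2)\rfloor$. Take a path of $N-n(p+1)\ge n$ nodes, the \emph{spine}, with links of weight $u$. To each of $n$ spine nodes attach a \emph{tooth} of $p+1$ further nodes. This is a path whose links have weights $(1+\eta)^p,\dots,1+\eta,1$, from the spine to the tip. Let $\kappa=\log N/(b-a)$.

Each tip has rate at least $\ee^{-a\kappa}=N^{-\gamma}$, so some tip escapes after a mean time $O(N^{\gamma-1})$. By \eqref{eq:product}, a spine node with an escaped neighbour has rate at least $\ee^{(b-3a)u\kappa-o(\kappa)}\ge N^{2-o(1)}$. A tooth node with an escaped neighbour has rate at least
\[
\ee^{(b-(2+\eta)a)\kappa-o(\kappa)}=N^{1-\gamma-\eta\gamma-o(1)}.
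\]
Follow the cascade up one tooth, along the spine, and down all the teeth, using \eqref{eq:max} for the last stage. This gives $\cT(\kappa A)\le N^{\gamma-1+\eta\gamma+o(1)}$, and $\eta$ is arbitrary.
\end{proof}

\subsection{All-to-all coupling}

The network for which~\cite{cta} solves the master equation is far from either optimum.

\begin{prop}
If $A_{ji}=1$ for all $j\ne i$, then $\sigma(A)\ge c(\log N)^\theta/\log\log N$ for large $N$.
\end{prop}

\begin{proof}
With $u=(N-1)\kappa$, the bound \eqref{eq:ratebounds} gives
\[
\cT(\kappa A)\ge\sum_{l=0}^{N-1}\frac{\ee^{au-bul/(N-1)}}{N-l}.
\]
If $bu\le\log\log N$, the sum is at least $\ee^{-(b-a)u}\log N\ge(\log N)^\theta$. Otherwise, the terms with $l\le(N-1)/(u+1)$ contribute at least $\ee^{au-b}/[2(u+1)]\ge c(\log N)^\theta/\log\log N$.
\end{proof}

\section{Discussion}
\label{sec:discuss}

The opposing effects of coupling on early and late escapes, observed for two nodes in~\cite{cta}, set a limit on the speed of complete escape for every network. Among $N$ uncoupled nodes the first escape takes a mean time of about $T/N$. At low noise no fixed network can complete its cascade on that time scale: the unavoidable loss is $N^{\theta+o(1)}$ with directed coupling and $N^{\gamma+o(1)}$ with symmetric coupling. For the value $\nu=0.2$ used in~\cite{cta}, $\theta\approx0.118$ and $\gamma\approx0.134$. As $\nu\to3/4$ these exponents approach about $0.289$ and $0.406$. The oscillatory nature of the nodes appears in \eqref{eq:sN} through the factor $(2\pi\log N)^{\theta/2}$, which arises because a driven node escapes at nearly the phase of its input.

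Two questions remain for unweighted networks. We have not shown that they attain the constant in \eqref{eq:sN}. Nor do we know the best exponent when they are also bidirectional: the lower bound of Theorem~\ref{thm:bi} applies, but the comb uses graded weights.

The order of limits is also part of the results. We do not treat $N\to\infty$ at fixed noise, where the collective mechanisms of~\cite{ik2,ik3} operate, or weights whose ratios vary with $\alpha$. In the latter case some nodes could act as nonlinear amplifiers between weak links, and it would be interesting to know whether this changes the exponent.

\begin{thebibliography}{99}

\bibitem{domino}
{\sc P.~Ashwin, J.~Creaser, and K.~Tsaneva-Atanasova}, {\em Fast and slow domino regimes in transient network dynamics}, Physical Review E, 96 (2017), 052309.

\bibitem{gate}
{\sc P.~Ashwin, J.~Creaser, and K.~Tsaneva-Atanasova}, {\em Quasipotentials for coupled escape problems and the gate-height bifurcation}, 2022, arXiv:2209.11521.

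\bibitem{bao}
{\sc R.~Bao}, {\em Extreme first-passage time of many interacting particles}, 2026, arXiv:2607.22528.

\bibitem{benjamin}
{\sc O.~Benjamin, T.~H. Fitzgerald, P.~Ashwin, K.~Tsaneva-Atanasova, F.~Chowdhury, M.~P. Richardson, and J.~R. Terry}, {\em A phenomenological model of seizure initiation suggests network structure may explain seizure frequency in idiopathic generalised epilepsy}, The Journal of Mathematical Neuroscience, 2 (2012), pp.~1--30.

\bibitem{bfg}
{\sc N.~Berglund, B.~Fernandez, and B.~Gentz}, {\em Metastability in interacting nonlinear stochastic differential equations: I. From weak coupling to synchronization}, Nonlinearity, 20 (2007), pp.~2551--2581.

\bibitem{cta}
{\sc J.~Creaser, K.~Tsaneva-Atanasova, and P.~Ashwin}, {\em Sequential noise-induced escapes for oscillatory network dynamics}, SIAM Journal on Applied Dynamical Systems, 17 (2018), pp.~500--525, arXiv:1705.08462.

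\bibitem{follmer}
{\sc H.~F\"ollmer}, {\em An entropy approach to the time reversal of diffusion processes}, in Stochastic Differential Systems, Lecture Notes in Control and Information Sciences 69, Springer, 1985, pp.~156--163.

\bibitem{fk}
{\sc C.~M. Fortuin and P.~W. Kasteleyn}, {\em On the random-cluster model: I. Introduction and relation to other models}, Physica, 57 (1972), pp.~536--564.

\bibitem{fg}
{\sc M.~Frankowicz and E.~Gudowska-Nowak}, {\em Stochastic simulation of a bistable chemical system: the two-box model}, Physica A, 116 (1982), pp.~331--344.

\bibitem{ginibre}
{\sc J.~Ginibre}, {\em General formulation of Griffiths' inequalities}, Communications in Mathematical Physics, 16 (1970), pp.~310--328.

\bibitem{ik1}
{\sc H.~Ishii and H.~Kori}, {\em Diffusive coupling facilitates and impedes noise-induced escape in interacting bistable elements}, Scientific Reports, 14 (2024), 11019.

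\bibitem{ik2}
{\sc H.~Ishii and H.~Kori}, {\em Qualitatively distinct mechanisms of noise-induced escape in diffusively coupled bistable elements}, 2025, arXiv:2512.01388.

\bibitem{ik3}
{\sc H.~Ishii and H.~Kori}, {\em Degree heterogeneity shapes escape mechanisms in networks of diffusively coupled bistable elements}, 2026, arXiv:2602.24039.

\bibitem{kramers}
{\sc H.~A. Kramers}, {\em Brownian motion in a field of force and the diffusion model of chemical reactions}, Physica, 7 (1940), pp.~284--304.

\bibitem{lehec}
{\sc J.~Lehec}, {\em Representation formula for the entropy and functional inequalities}, Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques, 49 (2013), pp.~885--899, arXiv:1006.3028.

\bibitem{sdrv}
{\sc V.~N. Smelyanskiy, M.~I. Dykman, H.~Rabitz, and B.~E. Vugmeister}, {\em Fluctuations, escape, and nucleation in driven systems: logarithmic susceptibility}, Physical Review Letters, 79 (1997), pp.~3113--3116.

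\end{thebibliography}
\end{document}
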